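# Protected but Not Discarded: On the Exact Value of Reference Data in Membership Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses against membership inference use a second dataset, called reference data, to protect the training data. Kaplan et al. showed that such defenses trade off three quantities: model utility, training data privacy, and reference data privacy. They asked whether existing methods achieve the best possible tradeoff. Their baseline, weighted empirical risk minimization (WERM), protects the training data completely by giving it zero weight.

We determine what the best defense can achieve in high-dimensional linear, logistic, and probit regression with Gaussian features. Complete protection does not require discarding the training data. We give an efficient defense against which every membership attack on the training data has vanishing advantage, even if the attacker knows the data distribution and all other training records. If $N_R$ of the $N$ records are reference records, the defense retains a fraction $N_R/N$ of the signal-to-noise ratio of the best undefended learner. We prove that no defense retains more. This is strictly better than discarding the training data, by a factor that can be arbitrarily large. We also determine the entire three-way frontier against score attacks. Finally, we prove that the gain over discarding disappears if the attacker holds the reference data.

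## 1 Introduction

Machine learning models are often trained on personal records whose owners have been promised different levels of protection. Membership inference attacks (MIAs) [1] are the usual test of such promises: given a model and a record, the attacker guesses whether the record was used in training.

Differential privacy bounds the success of every MIA, but often at a high cost in utility. Empirical defenses aim for better utility under an average-case notion of privacy. Many of them use reference data drawn from the same distribution as the training data [2, 3].

Kaplan, Xu, Marfoq, Neglia, and Santana de Oliveira [4] observed that reference data can leak too, so a defense must be judged on three axes. They proposed WERM, which minimizes a weighted sum of the two empirical risks, and found that it outperforms more elaborate defenses. Their theoretical results are upper bounds for WERM, so they leave open how good a defense can be.

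The question is sharpest when the training data must not leak at all. WERM then uses the reference data alone. This looks unavoidable, because the correlation between a model and its data is both the source of its accuracy and the signal that an attacker exploits [5].

*We show that the reference data can carry all of this correlation while the training data continues to improve the model, and we compute exactly how large the improvement can be.*

**Contributions.** We study generalized linear models with sample sizes proportional to the dimension. We propose weighted message passing (WMP) and prove four results.

1. WMP makes the advantage of every MIA on the training data vanish. The model contains $o(1)$ bits per record about the training set (Theorem 3.1).
2. No defense with vanishing advantage is asymptotically more accurate. Every method that discards the training data is strictly less accurate (Theorem 3.2).
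3. For any pair of leakage budgets against score attacks, WMP attains the optimal utility (Theorem 3.3).
4. If the attacker knows the reference data, completely protected training data is worthless (Theorem 5.1).

Section 2 gives the setting and earlier work. Section 3 presents WMP and its guarantees, and Section 4 evaluates them in two examples. Section 5 discusses public reference data and configuration, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Machine Learning Notation

The unknown parameter is $\theta\sim\mathcal N(0,I_d)$. Given $\theta$, records $z=(x,y)$ are independent, with
$$x\sim\mathcal N(0,I_d/d),\qquad y\sim p(\cdot\mid x\cdot\theta).$$
Here $p(y\mid t)=e^{-\ell(y,t)}$ is a known density with respect to a fixed measure on the labels. We assume that:

- $\ell(y,\cdot)$ is twice continuously differentiable, with $0\le\partial_t^2\ell\le L$;
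- for $t\sim\mathcal N(0,1)$ and $y\sim p(\cdot\mid t)$, the variable $\mathbb E[t\mid y]$ is not almost surely zero.

Linear, logistic, and probit regression satisfy both conditions at every positive noise level.

Write $\psi=-\partial_t\ell$. Integrating $p(y\mid t+r)\ge p(y\mid t)e^{r\psi-Lr^2/2}$ over $y$ gives $\mathbb E[e^{r\psi}\mid t]\le e^{Lr^2/2}$. Given $t$, the score $\psi$ therefore has mean zero, variance at most $L$, and uniformly bounded moments of every order.

The training data $D_T$ and reference data $D_R$ have sizes $N_T$ and $N_R$. We set $D=(D_T,D_R)$ and $N=N_T+N_R$, and the index $m$ ranges over $\{T,R\}$. Limits are taken as $d\to\infty$ with $N_m/d\to\alpha_m\in(0,\infty)$, and $\alpha=\alpha_T+\alpha_R$.

A *defense* is any sequence of randomized maps from $D$ to an output $O$. We place no restriction on its running time or on the form of $O$. Its error and signal-to-noise ratio are
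$$\operatorname{mmse}(O)=\tfrac1d\,\mathbb E\|\theta-\mathbb E[\theta\mid O]\|^2,\qquad \operatorname{snr}(O)=\frac1{\operatorname{mmse}(O)}-1 .$$
In linear regression, the mmse is the excess test risk of the best predictor based on $O$. In logistic and probit regression, the test accuracy of a classifier $\operatorname{sign}(x\cdot\hat\theta)$ increases with the cosine $\cos(\hat\theta,\theta)$, so we track this quantity too.

### 2.2 Membership Inference Attacks

#### 2.2.1 Threat Model

The attacker sees $O$ and knows $\theta$, which amounts to having unlimited population data. With equal probability, it receives either a uniformly chosen training record $z_i$ or a fresh record $z'$. Its best accuracy is $(1+\mathrm{Adv})/2$, where
$$\mathrm{Adv}=\mathrm{TV}\big((\theta,O,z_i),\,(\theta,O,z')\big).$$
We also consider two stronger attackers:

- $\mathrm{Adv}^+$ is the advantage when the attacker also receives $i$ and all other training records. This attacker has all four kinds of knowledge listed in [4].
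- $\mathrm{Adv}^{\mathrm{pub}}$ is the advantage when the additional information is $D_R$ instead.

#### 2.2.2 Score Attacks

To measure nonzero leakage, we use the tracing statistic of [5, 6]. The attacker chooses a direction $v=v(O,\theta)$ with $\mathbb E\|v\|^2\le d$ and computes
$$\xi(z)=\psi(y,x\cdot\theta)\;x\cdot v .$$
On non-members, $\xi$ has mean zero and variance at most $L$. The *per-record leakage* $\epsilon_m$ is the largest mean that $\xi$ can have on a random member of $D_m$. The *total leakage* is $\lambda_m=N_m\epsilon_m/d$. By Cauchy–Schwarz,
$$\lambda_m^2=\tfrac1d\,\mathbb E\big\|\mathbb E[S_m\mid O,\theta]\big\|^2,\qquad S_m=\sum_{(x,y)\in D_m}\psi(y,x\cdot\theta)\,x. \tag{1}$$

### 2.3 Empirical Privacy Defenses

Adversarial regularization [2] and MMD-based regularization [3] penalize differences between a model's outputs on $D_T$ and $D_R$. WERM [4] minimizes $(1-w)L_{D_T}+wL_{D_R}$, where $L_{D_m}$ is the empirical risk on $D_m$. Its analysis involves an effective sample size and a ratio of privacy parameters:
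$$N_{\mathrm{eff}}=\Big[\frac{(1-w)^2}{N_T}+\frac{w^2}{N_R}\Big]^{-1},\qquad \frac{(1-w)N_R}{wN_T}. \tag{2}$$
The first comes from a VC bound. The second comes from a differential privacy bound for noisy training.

### 2.4 Related Theoretical Work

Table 1 lists the closest results that we know of.

| Work | Setting | Type of result |
|---|---|---|
| Chaudhuri et al. [7] | Mean estimation with unequal differential privacy budgets | Minimax rates |
| Lowy et al. [8], Ullah et al. [9] | Differentially private convex learning with public data | Worst-case rates |
| Tan et al. [10] | MIAs in high-dimensional regression | Asymptotics of particular estimators |
| Dwork et al. [11], Sakata and Tanzawa [12] | Private high-dimensional regression on one dataset | Asymptotics of particular mechanisms |
| This paper | MIAs with training and reference data | Exact optimum over all defenses |

*Table 1: Theoretical results on privacy and utility.*

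In [8, 9], the optimal worst-case rate is essentially attained by discarding the private data or by treating all data as private. Rassouli et al. [13] study releases that are independent of each individual sample when the joint distribution is known.

Our tools come from high-dimensional statistics. The iteration inside WMP is Rangan's generalized approximate message passing [14], whose Bayes optimality was characterized by Barbier et al. [15]. We analyze it with the Gaussian conditioning method of [16, 17]. Its correction term is familiar from debiasing [18], and Lovig [19] uses such corrections to make training error track test error.

Two steps appear to be new. We split the iteration's message by dataset and show that the reference part is nearly independent of the training set given $\theta$. We then prove a matching converse by computing the geometry of the two datasets' posterior scores.

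## 3 Weighted Message Passing

### 3.1 Motivation

We begin informally, with linear regression. Let $X_m$ and $y_m$ be the features and labels of $D_m$, so that $y_R=X_R\theta+\sigma n$ for a standard Gaussian vector $n$. Fit any model $\theta_T$ on the training data, and then take one gradient step on the reference data with step size $1/\alpha_R$:
$$\theta_T+\frac{X_R^\top(y_R-X_R\theta_T)}{\alpha_R}=\theta+\Big(\frac{X_R^\top X_R}{\alpha_R}-I_d\Big)(\theta-\theta_T)+\frac{\sigma X_R^\top n}{\alpha_R}.$$
The matrix in parentheses is rotationally invariant and has asymptotically zero mean. It sends the error $\theta-\theta_T$ in an almost uniformly random direction. The direction of that error, which reveals the training records, is lost. Its small length, which reflects what was learned, is kept up to a constant factor.

To reach the optimum, the first model must be fitted on both datasets. Message passing supplies the correction needed for this reuse of the reference data.

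### 3.2 Method

Let $(B_q)_{q\in[0,1]}$ be a standard Brownian motion, let $t=B_1$, and let $y\sim p(\cdot\mid t)$. One can think of $B_q$ as a prediction that explains a fraction $q$ of the variance of $t$. For $q<1$, define
$$g_q(y,\omega)=\mathbb E[\psi(y,t)\mid y,B_q=\omega],\qquad J(q)=\mathbb E\,g_q(y,B_q)^2,$$
and set $J(1)=\mathbb E\,\psi(y,t)^2$. By Lemma 1, the equation $q/(1-q)=\alpha J(q)$ has a unique solution $q(\alpha)\in(0,1)$. Put
$$s(\alpha)=\alpha J(q(\alpha)),\qquad \kappa_m=\frac{\alpha_m}{\alpha}\,s(\alpha). \tag{3}$$
The number $s(\alpha)$ is the limiting signal-to-noise ratio of the best undefended learner (Lemma 5).

WMP has three parameters: a number of rounds $K$, a weight $w\in[0,1]$, and a noise level $\eta\ge0$. Let $q_0=0$, and define $J_k=J(q_k)$ and $q_{k+1}=\alpha J_k/(1+\alpha J_k)$. Start from $\theta^0=0\in\mathbb R^d$ and $\omega^0=0\in\mathbb R^N$. For $k=0,\dots,K$, compute
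$$
\begin{aligned}
g^k_i&=g_{q_k}(y_i,\omega_i^k), & b_m^k&=X_m^\top g_m^k+\alpha_mJ_k\,\theta^k,\\
\theta^{k+1}&=(1-q_{k+1})(b_T^k+b_R^k), & \omega^{k+1}&=X\theta^{k+1}-(1-q_{k+1})\,g^k.
\end{aligned} \tag{4}
$$
Here $X$ stacks $X_T$ and $X_R$, and $g^k_m$ is the part of $g^k$ indexed by $D_m$.

The iteration treats all records equally. The weights $w_T=1-w$ and $w_R=w$ enter only in the release:
$$O=\Pi\Big(\sum_m\frac{w_m\,b_m^K}{\alpha_mJ_K}\Big)+\eta Z',\qquad \hat\theta=\frac{O}{1+\gamma},\qquad \gamma=\sum_m\frac{w_m^2}{\alpha_mJ_K}+\eta^2. \tag{5}$$
The vector $Z'$ is independent standard Gaussian noise, and $\Pi$ projects onto the ball of radius $2\sqrt{(1+\gamma)d}$.

### 3.3 WMP's Privacy

**Theorem 3.1 (Vanishing Training Data Leakage).** *Drop each training record independently with probability $\eta$. Run WMP on the remaining data with $w=1$ and with $(1-\eta)\alpha_T$ in place of $\alpha_T$. If $K\to\infty$ and $\eta\to0$ slowly enough, then*
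$$\mathrm{Adv}^+\to0,\qquad I(D_T;O\mid\theta)=o(N_T),\qquad \tfrac1d\,\mathbb E\|\hat\theta-\theta\|^2\to\frac1{1+\kappa_R}.$$
*Moreover, $\cos(\hat\theta,\theta)$ converges in probability to $\rho=\sqrt{\kappa_R/(1+\kappa_R)}$.*

The first conclusion covers white-box attackers with unlimited computation. The mutual information bound concerns the training set as a whole, so it also limits what any other attack can extract beyond $\theta$.

### 3.4 WMP's Model Utility

The next theorem shows that this utility is optimal, even among defenses that only resist the basic attacker.

**Theorem 3.2 (Optimal Utility).** *Every defense with $\mathrm{Adv}\to0$ satisfies*
$$\limsup\,\operatorname{snr}(O)\le\kappa_R=\frac{\alpha_R}{\alpha}\,s(\alpha),$$
*and every nonzero vector $\hat\theta$ computed from its output satisfies $\cos(\hat\theta,\theta)\le\rho+o_P(1)$. In comparison,*
$$\operatorname{snr}(D_R)\to s(\alpha_R)<\kappa_R .$$

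To interpret the gap, write $s(\alpha_R)=\alpha_RJ(q(\alpha_R))$ and $\kappa_R=\alpha_RJ(q(\alpha))$. Both expressions count only the reference records. The protected training data raises the value of each reference record to what it would be in an undefended model trained on all the data.

### 3.5 Theoretical Utility-Privacy Tradeoff

**Theorem 3.3 (Three-Way Frontier).** *Fix budgets $\Lambda_T,\Lambda_R\ge0$. Among all defenses with $\limsup\lambda_m\le\Lambda_m$ for both $m$, the largest value of $\limsup\operatorname{snr}(O)$ is*
$$\max\Big\{(f_T+f_R)^2:\ 0\le f_m\le\Lambda_m,\ \ \frac{f_T^2}{\kappa_T}+\frac{f_R^2}{\kappa_R}\le1\Big\}. \tag{6}$$
*Let $(f_T,f_R)$ be any feasible pair with $F=f_T+f_R>0$. Then WMP with*
$$w=\frac{f_R}{F},\qquad \eta^2=\frac1{F^2}\Big(1-\frac{f_T^2}{\kappa_T}-\frac{f_R^2}{\kappa_R}\Big)$$
*and slowly growing $K$ has $\operatorname{snr}(O)\to F^2$ and $\lambda_m\to f_m$.*

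Utility fixes the sum of the two leakages, and the ellipse limits how that sum can be divided. For $\eta=0$ and $w>0$, the theorem gives
$$\operatorname{snr}(O)=\frac{N_{\mathrm{eff}}}{N}\,s(\alpha)+o(1),\qquad \frac{\epsilon_T}{\epsilon_R}=\frac{(1-w)N_R}{wN_T}+o(1). \tag{7}$$
Thus the two quantities in (2), which appear in upper bounds for WERM, describe the optimal defense exactly.

## 4 Examples

The numbers in this section are evaluations of (3). They do not come from simulations.

### 4.1 Linear Regression

With noise variance $\sigma^2$, we have $J(q)=1/(\sigma^2+1-q)$. Hence $s=s(\alpha)$ solves $\sigma^2s+s/(1+s)=\alpha$.

| $\alpha_T$ | $\alpha_R$ | Best method that discards $D_T$ | WMP with $D_T$ protected | Best undefended method |
|---|---|---|---|---|
| 0.75 | 0.75 | 0.276 | 0.037 | 0.019 |
| 9.9 | 0.1 | 0.901 | 0.100 | 0.001 |

*Table 2: Limiting excess test risk for $\sigma=0.1$. The zero predictor has excess risk 1.*

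Suppose that $\alpha_R<1<\alpha$ and $\sigma\to0$. Every method that discards the training data, including WERM with $w=1$, has limiting excess risk at least $1-\alpha_R$. The excess risk of WMP is asymptotic to $\sigma^2\alpha/(\alpha_R(\alpha-1))$, which tends to zero.

### 4.2 Classification

Let $y=\operatorname{sign}(t+\sigma n)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then
$$J(q)=\frac{1}{\sigma^2+1-q}\,\mathbb E\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)},\qquad u\sim\mathcal N\Big(0,\frac q{\sigma^2+1-q}\Big).$$
Let $\sigma\to0$ and then $\alpha\to\infty$. This gives $s(\alpha)\sim c^2\alpha^2$, where $c=(2\pi)^{-1/2}\int\varphi(u)^2/(\Phi(u)\Phi(-u))\,du\approx0.72$. The optimal test error of a linear classifier with protected training data is then
$$\frac{\arccos\rho}{\pi}\sim\frac1{\pi c\sqrt{\alpha\,\alpha_R}}\approx\frac{0.44\,d}{\sqrt{N N_R}} .$$
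The defended classifier is as accurate as an undefended one trained on $\sqrt{NN_R}$ records. Its error tends to zero as protected data is added, even though the reference set does not grow.

## 5 Discussion

### 5.1 Public Reference Data

Reference data whose privacy is unimportant is often called public. Our guarantee allows the reference data to leak through the model, but it assumes that the attacker does not already have it. This assumption is necessary.

**Theorem 5.1 (Known Reference Data).** *If $\mathrm{Adv}^{\mathrm{pub}}\to0$, then $\operatorname{snr}(O,D_R)\to s(\alpha_R)$.*

When the reference data is truly public, discarding the training data is therefore an optimal way to protect it completely.

This has a consequence for evaluation. The defense of Theorem 3.1 asymptotically defeats every attack on training membership in the threat model of [4]. By Theorem 5.1, it does not defeat an attacker who holds $D_R$. An evaluation that declares its reference data public should give that data to the attacker.

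### 5.2 Selection of Defense Parameters and Computational Cost

Theorem 3.3 maps a pair of budgets directly to $(w,\eta)$. If only a relative privacy level is specified, equation (7) determines $w$.

WMP takes $O(KNd)$ arithmetic operations and $O(KN)$ evaluations of one-dimensional integrals. A number of rounds independent of $d$ brings it within any fixed distance of the optimal utility.

## 6 Conclusion and Future Work

We have determined the best utility that is compatible with vanishing training data leakage, and the full three-way tradeoff against score attacks. Secret reference data can absorb all of a model's leakage while the training data continues to contribute to its accuracy.

The results have clear limits. They assume isotropic Gaussian features and a correctly specified likelihood. They are asymptotic and average-case, so they do not imply differential privacy or protect atypical records. For positive training budgets, our frontier concerns score attacks, and the frontier for the accuracy of arbitrary attacks remains open. Future work can also test whether a final reference step, as in Section 3.1, protects neural networks.

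## References

[1] R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. IEEE S&P, 2017.

[2] M. Nasr, R. Shokri, A. Houmansadr. Machine learning with membership privacy using adversarial regularization. CCS, 2018.

[3] J. Li, N. Li, B. Ribeiro. Membership inference attacks and defenses in classification models. CODASPY, 2021.

[4] C. G. Kaplan, C. Xu, O. Marfoq, G. Neglia, A. Santana de Oliveira. A cautionary tale: On the role of reference data in empirical privacy defenses. PETS, 2024.

[5] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[6] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[7] S. Chaudhuri, K. Miagkov, T. A. Courtade. Mean estimation under heterogeneous privacy demands. arXiv:2310.13137.

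[8] A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. ICML, 2024.

[9] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. NeurIPS, 2024.

[10] J. Tan, D. LeJeune, B. Mason, H. Javadi, R. G. Baraniuk. A blessing of dimensionality in membership inference through regularization. arXiv:2205.14055.

[11] C. Dwork, P. Tankala, L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.

[12] A. Sakata, H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227.

[13] B. Rassouli, F. E. Rosas, D. Gündüz. Data disclosure under perfect sample privacy. IEEE Trans. Inf. Forensics Secur., 2020.

[14] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.

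[15] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.

[16] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys., 2014.

[17] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[18] P. C. Bellec, C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. Bernoulli, 2022.

[19] M. Lovig. Decoupled descent: Exact test error tracking via approximate message passing. arXiv:2604.27883.

[20] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[21] D. Bakry, M. Émery. Diffusions hypercontractives. Séminaire de Probabilités XIX, 1985.

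[22] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

[23] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. IEEE Trans. Inf. Theory, 2011.

[24] M. Sáenz, P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

## A WMP Theoretical Analysis

### A.1 Auxiliary Results

For vectors, $a\approx b$ means $\|a-b\|=o_P(\sqrt d)$. The operator norm $\|X\|$ has bounded moments of every order, so $\mathbb E\|S_m\|^4=O(d^2)$. We use three published results.

- **(F1)** [20]. If $\pi\propto e^{-U}$ with $\nabla^2U\succeq cI$ and $c>0$, then $\operatorname{Var}_\pi f\le c^{-1}\mathbb E_\pi\|\nabla f\|^2$.
- **(F2)** [21, 22]. If moreover $c=1$ and $\pi'=r\pi$ is a probability measure, then $W_2^2(\pi',\pi)\le2\,\mathrm{KL}(\pi'\|\pi)\le\mathbb E_{\pi'}\|\nabla\log r\|^2$.
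- **(F3)** [23]. Let $t$ have finite variance, let $n$ be an independent standard Gaussian, and let $V_s=\operatorname{Var}(t\mid\sqrt s\,t+n)$. Then $\mathbb EV_s$ is continuous on $[0,\infty)$, with derivative $-\mathbb EV_s^2$ for $s>0$.

The posterior of $\theta$ given any set of records satisfies (F1) and (F2) with $c=1$.

The theorems rely on five lemmas, which we prove in Section A.6.

**Lemma 1.** *The function $J$ is continuous and strictly increasing on $[0,1)$, and $h(q)=(1-q)J(q)$ is continuous and nonincreasing on $[0,1]$. The equation $q=\alpha h(q)$ has a unique solution $q(\alpha)\in(0,1)$, which is continuous and strictly increasing in $\alpha$. The sequence $q_k$ increases strictly to $q(\alpha)$. For $q<1$, the function $g_q(y,\cdot)$ is Lipschitz, uniformly in $y$. With $G_q=g_q(y,B_q)$ and $G_1=\psi(y,t)$,*
$$\mathbb E[G_qG_r]=J(\min\{q,r\}),\qquad \mathbb E[B_rG_q]=(r-q)_+J(q). \tag{8}$$

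**Lemma 2.** *Let $A$ and $A'$ be disjoint sets of records. Let $S'$ be the score sum of $A'$, as in (1), and let $O$ be a randomized function of $(A,A')$. Then*
$$\mathbb E\big\|\mathbb E[\theta\mid O,A]-\mathbb E[\theta\mid A]\big\|^2\le\mathbb E\big\|\mathbb E[S'\mid O,A,\theta]\big\|^2 .$$

**Lemma 3.** *There is a constant $C$, independent of $d$ and of the defense, such that*
$$\lambda_T^2\le C\,\mathrm{Adv}^{1/4},\qquad \tfrac1d\,\mathbb E\big\|\mathbb E[S_T\mid O,D_R,\theta]\big\|^2\le C\,(\mathrm{Adv}^{\mathrm{pub}})^{1/4}.$$

**Lemma 4.** *Fix $K$. Put $J_{-1}=0$, $\Delta_k=J_k-J_{k-1}$, and $\Delta_\star=J(1)-J_K$. On an extended probability space, there are independent standard Gaussian vectors $Z_m^0,\dots,Z_m^K,Z_m^\star$ for $m\in\{T,R\}$, independent of $\theta$, such that for $k\le K$,*
$$b_m^k\approx\alpha_mJ_k\,\theta+\sum_{j\le k}\sqrt{\alpha_m\Delta_j}\,Z_m^j,\qquad S_m\approx\sum_{j\le K}\sqrt{\alpha_m\Delta_j}\,Z_m^j+\sqrt{\alpha_m\Delta_\star}\,Z_m^\star. \tag{9}$$
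*The family $(Z_R^j)_j$ is independent of $(\theta,D_T)$. Moreover, $\frac1N\sum_i\big(\psi(y_i,x_i\cdot\theta)-g_i^K\big)^2\to\Delta_\star$ in probability.*

**Lemma 5.** *Any dataset of size $(\alpha+o(1))d$ has mmse converging to $1-q(\alpha)$, and hence snr converging to $s(\alpha)$. Let $\bar\theta=\mathbb E[\theta\mid D]$ and $\bar S_m=\mathbb E[S_m\mid D]$. Then $\bar\theta=\bar S_T+\bar S_R$, and*
$$\tfrac1d\,\bar S_m\cdot\bar S_n\to\Gamma_{mn}=\kappa_m\mathbf 1\{m=n\}-\frac{\kappa_m\kappa_n}{1+s(\alpha)}\quad\text{in }L^1. \tag{10}$$

### A.2 Proof of Theorem 3.3

**Converse.** Let $\vartheta=\mathbb E[\theta\mid O]$ and $\mu=\mathbb E\|\vartheta\|^2/d$, so that $\operatorname{snr}(O)=\mu/(1-\mu)$. Since $O$ and $\theta$ are independent given $D$,
$$a_m:=\tfrac1d\,\mathbb E[\vartheta\cdot S_m]=\tfrac1d\,\mathbb E[\vartheta\cdot\bar S_m],\qquad a_T+a_R=\tfrac1d\,\mathbb E[\vartheta\cdot\bar\theta]=\mu .$$
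We have $\mathbb E[\theta\cdot S_m]=0$ and $\mathbb E\|\vartheta-\mu\theta\|^2=d\mu(1-\mu)$. The score attack in direction $\vartheta-\mu\theta$ therefore gives $|a_m|\le\lambda_m\sqrt{\mu(1-\mu)}$. In particular, for every $d$,
$$\lambda_T+\lambda_R\ge\sqrt{\operatorname{snr}(O)}. \tag{11}$$

Pass to a subsequence along which the snr tends to its upper limit and $a_T,a_R$ converge. Use the same letters for the limits. We have $\mu\le q(\alpha)<1$, and we may assume $\mu>0$.

Project $\vartheta$ onto the span of $\bar S_T$ and $\bar S_R$ in $L^2$. By (10), this gives $a^\top\Gamma^{-1}a\le\mu$. Since $\kappa_T+\kappa_R=s(\alpha)$, direct multiplication shows that $\Gamma^{-1}=\operatorname{diag}(1/\kappa_m)+\mathbf 1\mathbf 1^\top$. Hence
$$\frac{a_T^2}{\kappa_T}+\frac{a_R^2}{\kappa_R}+\mu^2\le\mu .$$
Thus $f_m=|a_m|/\sqrt{\mu(1-\mu)}$ is feasible in (6), and $(f_T+f_R)^2\ge\mu/(1-\mu)$.

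**Achievability.** Fix $K$, $w$, and $\eta$. Define standard Gaussian vectors $Z_m=J_K^{-1/2}\sum_{j\le K}\sqrt{\Delta_j}\,Z_m^j$, and let
$$O^*=\theta+\sum_m\frac{w_m}{\sqrt{\alpha_mJ_K}}\,Z_m+\eta Z' .$$
Given $\theta$, the law of $O^*$ is $\mathcal N(\theta,\gamma I_d)$. By (9), the projection $\Pi$ is inactive with probability tending to one, and $O\approx O^*$. The projection also makes $\|O-O^*\|^2/d$ uniformly integrable. Therefore
$$\mathbb E\|O-O^*\|^2=o(d),\qquad \tfrac1d\,\mathbb E\|\hat\theta-\theta\|^2\to\frac\gamma{1+\gamma},\qquad \cos(\hat\theta,\theta)\xrightarrow{P}\frac1{\sqrt{1+\gamma}}. \tag{12}$$

The law of $(\theta,O,S_m)$ is invariant under simultaneous orthogonal transformations. Let $P$ project onto $\operatorname{span}(\theta,O)$. Given $(\theta,O)$, the vector $S_m-PS_m$ is then symmetric, so it has mean zero. By (1) and Jensen's inequality, $\lambda_m^2\le\mathbb E\|PS_m\|^2/d$.

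By (9), the following limits hold in probability:
$$\frac{\theta\cdot(O-\theta)}d\to0,\qquad\frac{\|O-\theta\|^2}d\to\gamma,\qquad\frac{S_m\cdot\theta}d\to0,\qquad\frac{S_m\cdot(O-\theta)}d\to w_m .$$
Hence $\|PS_m\|^2/d\to w_m^2/\gamma$ in probability. The fourth-moment bound on $S_m$ gives convergence in mean.

For the parameters in the theorem, $\gamma\to1/F^2$ as $K\to\infty$. Letting $K$ grow slowly gives $\liminf\operatorname{snr}(O)\ge F^2$ and $\limsup\lambda_m\le f_m$. By (11), these bounds are the limits. ∎

### A.3 Proof of Theorem 3.1

Fix $K$ and $\eta\in(0,1)$. Let $M_i$ indicate that training record $i$ is kept. The number of kept records divided by $d$ converges in probability to $(1-\eta)\alpha_T$.

Lemma 4 and (12) apply along every deterministic sequence of masks with this limit. Also, $\mathbb E[\|O-O^*\|^2\mid M]/d$ is uniformly bounded. Hence (12) holds after averaging over $M$.

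Since $w_T=0$, Lemma 4 shows that $O^*$ has law $\mathcal N(\theta,\gamma I_d)$ *even given $(\theta,D_T,M)$*. Both $O$ and $O^*$ are obtained by adding the same independent noise $\eta Z'$ to a random vector. Joint convexity of relative entropy then gives
$$I(D_T,M;O\mid\theta)\le\mathbb E\,\mathrm{KL}\big(P_{O\mid\theta,D_T,M}\,\big\|\,\mathcal N(\theta,\gamma I_d)\big)\le\frac{\mathbb E\|O-O^*\|^2}{2\eta^2}=o(d).$$
By the chain rule, both $I(D_T;O\mid\theta)$ and $I(M;O\mid\theta,D_T)$ are $o(d)$.

Let $P$ be the law of $O$ given $(\theta,D_T)$, and let $P_i$ be its law given also $M_i=0$. The $M_i$ are independent given $(\theta,D_T)$, so
$$\eta\sum_i\mathbb E\,\mathrm{KL}(P_i\|P)\le\sum_iI(M_i;O\mid\theta,D_T)\le I(M;O\mid\theta,D_T)=o(d).$$
Pinsker's inequality gives $N_T^{-1}\sum_i\mathbb E\,\mathrm{TV}(P_i,P)\to0$.

The law $P_i$ does not depend on $z_i$. If the output were drawn from $P_i$, the attacker's two views in the definition of $\mathrm{Adv}^+$ would have the same law. Therefore
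$$\mathrm{Adv}^+\le\frac2{N_T}\sum_i\mathbb E\,\mathrm{TV}(P_i,P)\to0 .$$

Finally, Lemma 1 shows that $\gamma\to1/\kappa_R$ as $K\to\infty$ and $\eta\to0$. A diagonal choice of $K$ and $\eta$, together with (12), proves all the claims. ∎

### A.4 Proof of Theorem 3.2

By Lemma 3, $\lambda_T\to0$. The sequence $\lambda_R$ is bounded, so Theorem 3.3 with $\Lambda_T=0$ gives $\limsup\operatorname{snr}(O)\le\kappa_R$.

Lemma 5 gives $\operatorname{snr}(D_R)\to s(\alpha_R)=\alpha_RJ(q(\alpha_R))$. By Lemma 1, this is strictly smaller than $\alpha_RJ(q(\alpha))=\kappa_R$.

For the cosine, normalize so that $\|\hat\theta\|^2=d$. Put $c=\hat\theta\cdot\theta/d$ and $\bar c=\hat\theta\cdot\bar\theta/d$. By (F1), $\mathbb E(c-\bar c)^2\le1/d$.

Let $\beta=1/(1+\kappa_R)$. Evaluating the quadratic form $\Gamma$ at $(1-\beta,1)$ gives $\rho^2$. By (10), the quantity $r=\|\bar\theta-\beta\bar S_T\|/\sqrt d$ therefore converges to $\rho$ in $L^2$. By Cauchy–Schwarz,
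$$\bar c-\rho\le(r-\rho)+\beta\,\hat\theta\cdot\bar S_T/d .$$
Multiply by $(\bar c-\rho)_+$ and take expectations. Using $\bar S_T=\mathbb E[S_T\mid D,O]$, we obtain
$$\mathbb E(\bar c-\rho)_+^2\le\frac\beta d\,\mathbb E\big[(\bar c-\rho)_+\,\hat\theta\cdot S_T\big]+o(1)=\frac\beta d\,\mathbb E\big[(c-\rho)_+\,\hat\theta\cdot S_T\big]+o(1).$$
The vector $v=(c-\rho)_+\hat\theta$ is a function of $(O,\theta)$ with $\mathbb E\|v\|^2\le d$. The right side is thus at most $\beta\lambda_T+o(1)$, which tends to zero. Since $\|\theta\|^2/d\to1$, the claim follows. ∎

### A.5 Proof of Theorem 5.1

By orthogonality, Lemma 2, and Lemma 3,
$$\operatorname{mmse}(D_R)-\operatorname{mmse}(O,D_R)=\tfrac1d\,\mathbb E\big\|\mathbb E[\theta\mid O,D_R]-\mathbb E[\theta\mid D_R]\big\|^2\le C\,(\mathrm{Adv}^{\mathrm{pub}})^{1/4}.$$
The right side tends to zero, and Lemma 5 applied to $D_R$ completes the proof. ∎

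### A.6 Proofs of the Lemmas

#### A.6.1 Proof of Lemma 1

Gaussian integration by parts gives
$$g_q(y,\omega)=\frac{\mathbb E[t-\omega\mid y,B_q=\omega]}{1-q}. \tag{13}$$
By the Markov property, $G_q=\mathbb E[\psi\mid y,(B_r)_{r\le q}]$. Thus $G$ is a martingale, which gives the first identity in (8) and shows that $J$ is nondecreasing on $[0,1]$.

Also, $G_q$ has mean zero given $(B_r)_{r\le q}$. For $r>q$,
$$\mathbb E[B_r-B_q\mid B_q,t,y]=\frac{r-q}{1-q}\,(t-B_q).$$
Together with (13), these two facts give the second identity in (8).

Put $s=q/(1-q)$ and $V=\operatorname{Var}(t\mid y,B_q)$. By (F1), $V\le1-q=1/(1+s)$. Differentiating (13) gives $\partial_\omega g_q=(V-(1-q))/(1-q)^2$, which proves the Lipschitz bound.

Equation (13) also gives $h=1-(1+s)\mathbb EV$, and by definition $J=(1+s)h$. Observing $B_q$ is equivalent to observing $\sqrt s\,t+n$. Applying (F3) conditionally on $y$, we find that $h$ and $J$ are continuous on $[0,1)$, with
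$$\frac{dh}{ds}=-\mathbb E\big[V(1-(1+s)V)\big]\le0,\qquad \frac{dJ}{ds}=\mathbb E\big(1-(1+s)V\big)^2\ge h^2 .$$
By assumption, $J(0)=\mathbb E\big(\mathbb E[t\mid y]\big)^2>0$. Hence $h>0$ on $[0,1)$, and $J$ is strictly increasing there. Since $J\le L$, the function $h$ is also continuous at 1.

The function $q-\alpha h(q)$ is therefore continuous and strictly increasing. It is negative at 0 and positive at 1, so it has a unique zero. It is also continuous in $\alpha$, and strictly decreasing in $\alpha$ for $q<1$. This proves the claims about $q(\alpha)$.

Finally, $q_1>q_0$, so the sequence $q_k$ is strictly increasing by induction. It is bounded by $\alpha L/(1+\alpha L)<1$, and so it converges to the unique zero. ∎

#### A.6.2 Proof of Lemma 2

Let $\pi$ be the posterior given $A$. The posterior given $(A,A')$ is $r_{A'}\pi$, where $r_{A'}$ is the normalized likelihood of $A'$. As functions of $\theta$, we have $\nabla r_{A'}=r_{A'}S'$.

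Since $O$ and $\theta$ are independent given $(A,A')$, the law of $(A',\theta)$ given $(O,A)$ is
$$P(dA'\mid O,A)\,r_{A'}(\theta)\,\pi(d\theta).$$
The posterior given $(O,A)$ is thus $r\pi$, with $r=\int r_{A'}\,P(dA'\mid O,A)$. Because $\mathbb E\|S'\|<\infty$, Fubini's theorem allows weak differentiation under this integral. This gives $\nabla\log r=\mathbb E[S'\mid O,A,\theta]$.

The distance between the means of two measures is at most their $W_2$ distance. Applying (F2) and averaging proves the lemma. ∎

#### A.6.3 Proof of Lemma 3

Let $Y$ be either $(O,\theta)$ or $(O,D_R,\theta)$, and let $\delta$ be the corresponding advantage. Use the statistic $\xi$ with $v=\mathbb E[S_T\mid Y]$. Then
$$\mathbb E\,\xi(z_i)=\frac{\mathbb E\|v\|^2}{N_T},\qquad \mathbb E\,\xi(z')=0 .$$
Since $\mathbb E\|v\|^4=O(d^2)$, we have $\mathbb E(x_i\cdot v)^2\le\mathbb E[\|X\|^2\|v\|^2]/N_T=O(1)$. Likewise, $\mathbb E(x'\cdot v)^2=\mathbb E\|v\|^2/d=O(1)$. Hölder's inequality and the fourth moment of $\psi$ show that both statistics are bounded in $L^{4/3}$.

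Thresholding $\xi$ is an attack, so for every $U>0$,
$$\frac{\mathbb E\|v\|^2}{N_T}=\int_{\mathbb R}\big[\Pr(\xi(z_i)>u)-\Pr(\xi(z')>u)\big]\,du\le2U\delta+O(U^{-1/3}).$$
Optimizing over $U$ gives the bound $O(\delta^{1/4})$. ∎

#### A.6.4 Proof of Lemma 4

**Gaussian conditioning.** First reveal $\theta$, then $\mathbf t=X\theta$, and then the labels. Next reveal the matrix-vector products in (4), in order, up to $X_m^\top g_m^K$.

Finish with one extra round, indexed by $\star$, which follows round $K$. In this round,
$$q_\star=1,\quad J_\star=J(1),\quad\theta^\star=\theta,\quad\omega^\star=\mathbf t,\quad g^\star_i=\psi(y_i,\mathbf t_i),$$
so that $X_m^\top g_m^\star=S_m$. We read $\star-1$ as $K$, and we set $g^{-1}=0$ and $\delta^k=g^k-g^{k-1}$.

At any time, let $\mathcal U\subset\mathbb R^d$ be the span of the vectors to which $X$ has been applied. Let $\mathcal V_m$ be the span of those to which $X_m^\top$ has been applied. Each revealed product is a linear observation of a Gaussian matrix, chosen as a function of the history. Given the history, the two blocks $P_{\mathcal V_m}^\perp X_mP_{\mathcal U}^\perp$ are therefore independent, and they are distributed as the same projections of fresh Gaussian matrices.

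Suppose that $a$ is determined by the history, with $P_{\mathcal V_m}a\approx0$ and $\|a\|^2/d\to\sigma^2$ in probability. We can write
$$P_{\mathcal U}^\perp X_m^\top P_{\mathcal V_m}^\perp a=d^{-1/2}\|P_{\mathcal V_m}^\perp a\|\,P_{\mathcal U}^\perp Z,$$
where $Z$ is completed on $\mathcal U$ with independent Gaussians. Then $Z$ is standard Gaussian and is *independent of the history together with the other matrix*. Since $\dim\mathcal U$ is bounded and $\|X\|=O_P(1)$,
$$X_m^\top a\approx P_{\mathcal U}X_m^\top a+\sigma Z. \tag{14}$$
In the same way, if $P_{\mathcal U}u\approx0$ and $\|u\|^2/d\to\sigma^2$, then
$$X_mu\approx P_{\mathcal V_m}X_mu+\sigma\zeta_m \tag{15}$$
for a fresh standard Gaussian vector $\zeta_m$. We add each fresh vector to the history.

The vectors $Z_m^k$ will come from (14). Each $Z_R^k$ is then independent of $\theta$, $D_T$, and the earlier fresh vectors taken together. This proves the independence claims.

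**Induction hypothesis.** For $j<K$, let
$$c_j=\frac{q_{j+1}-q_j}{1-q_j},\qquad\tau_j^2=c_j(1-q_{j+1}).$$
The definition of $q_j$ gives $c_j=(1-q_{j+1})\alpha\Delta_j$. At the start of round $k$, we assume:

1. The first relation in (9) holds for all earlier rounds.
2. For $j\le\min\{k,K\}$, we have $\omega^j\approx\tilde\omega^j$. Here $\tilde\omega^0=0$ and $\tilde\omega^{j+1}=(1-c_j)\tilde\omega^j+c_j\mathbf t+\tau_j\zeta^j$, with fresh standard Gaussian vectors $\zeta^j$.

Both statements hold for $k=0$.

By the first hypothesis, $\theta^j\cdot\theta^l/d\to\min\{q_j,q_l\}$ for $j,l\in\{1,\dots,k\}\cup\{\star\}$. These vectors span $\mathcal U$, and their limiting Gram matrix is nonsingular.

The recursion in the second hypothesis is that of a Brownian bridge. Given $\theta$, the rows $(\mathbf t_i,y_i,\tilde\omega_i^1,\tilde\omega^2_i,\dots)$ are i.i.d. They have the law of $(B_1,y,B_{q_1},B_{q_2},\dots)$, except that the marginal of $\mathbf t_i$ is $\mathcal N(0,\|\theta\|^2/d)$. The density ratio tends to 1 in $L^2$ as $\|\theta\|^2/d\to1$.

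All moments in the Brownian model are finite, and each $g_{q_j}(y,\cdot)$ is Lipschitz. By Chebyshev's inequality, the empirical second moments of the vectors $\mathbf t$, $\omega^j$, and $g^j$ on each dataset therefore converge in probability to those of the Brownian model.

**The product with $X_m^\top$.** By (8), the vectors $\delta_m^0,\dots,\delta_m^k$ are asymptotically orthogonal, with $\|\delta_m^j\|^2/d\to\alpha_m\Delta_j>0$. So (14) applies to $a=\delta_m^k$.

For $j\in\{1,\dots,k\}\cup\{\star\}$, we have $X\theta^j=\omega^j+(1-q_j)g^{j-1}$. The second term is either zero or asymptotically orthogonal to $\delta^k$ on each dataset. Hence (8) gives
$$\tfrac1d\,\theta^j\cdot X_m^\top\delta_m^k\to\alpha_m\big[(q_j-q_k)_+J_k-(q_j-q_{k-1})_+J_{k-1}\big],$$
where terms with index $-1$ are zero. We also have $\theta^j\cdot(\theta-\theta^l)/d\to(q_j-q_l)_+$. These limits identify the projection onto $\mathcal U$, and (14) becomes
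$$X_m^\top\delta_m^k\approx\alpha_m\big[J_k(\theta-\theta^k)-J_{k-1}(\theta-\theta^{k-1})\big]+\sqrt{\alpha_m\Delta_k}\,Z_m^k. \tag{16}$$
Summing over the rounds gives
$$X_m^\top g_m^k\approx\alpha_mJ_k(\theta-\theta^k)+\sum_{j\le k}\sqrt{\alpha_m\Delta_j}\,Z_m^j. \tag{17}$$
For $k\le K$, this is the first relation in (9). For $k=\star$, it is the second.

**The product with $X$.** Let $k<K$, and put $u=\theta^{k+1}-(1-c_k)\theta^k-c_k\theta$. Since $(1-c_k)(1-q_k)=1-q_{k+1}$, relation (9) gives
$$u\approx(1-q_{k+1})\sum_m\sqrt{\alpha_m\Delta_k}\,Z_m^k .$$
Thus $P_{\mathcal U}u\approx0$ and $\|u\|^2/d\to\tau_k^2$. By (16), for $l\le k$,
$$\tfrac1d\,\delta_m^l\cdot X_mu\to(1-q_{k+1})\,\alpha_m\Delta_k\,\mathbf 1\{l=k\}.$$
So $P_{\mathcal V_m}X_mu\approx(1-q_{k+1})\delta_m^k$. Now (4) and (15) give
$$\omega^{k+1}=(1-c_k)\omega^k+c_k\mathbf t+Xu-(1-q_{k+1})\delta^k\approx(1-c_k)\tilde\omega^k+c_k\mathbf t+\tau_k\zeta^k .$$
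This completes the induction. The last claim of the lemma is the limit $\|\delta^\star\|^2/N\to\Delta_\star$ obtained above. ∎

#### A.6.5 Proof of Lemma 5

The limiting mmse is known under related assumptions [15]. We give a direct leave-one-out argument (compare [24]), because we also need the second moment of the posterior score.

Write $t_i=x_i\cdot\theta$, $\psi_i=\psi(y_i,t_i)$, and $\bar\psi_i=\mathbb E[\psi_i\mid D]$. Let $\pi$ be the posterior given $D$, and set
$$Q=\|\bar\theta\|^2/d,\qquad V=\operatorname{tr}\operatorname{Cov}_\pi(\theta)/d .$$
A superscript minus denotes the same objects with record 1 removed.

**Step 1: Posterior identities.** The gradient of $\log\pi$ is $-\theta+\sum_i\psi_ix_i$. Integration by parts shows that it has mean zero under $\pi$, and that its inner product with $\theta-\bar\theta$ has mean $-d$. Thus $\bar\theta=\bar S_T+\bar S_R$, and
$$1-V=\frac1d\sum_iC_i,\qquad C_i=-\operatorname{Cov}_\pi(t_i,\psi_i). \tag{18}$$
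The variable $C_1$ is bounded in $L^2$.

Both $Q+V$ and $Q^-+V^-$ are conditional expectations of $\|\theta\|^2/d$, so they tend to 1 in $L^2$. Lemma 2 with $O=A'=z_1$ gives $\mathbb E\|\bar\theta-\bar\theta^-\|^2\le L$. Hence $Q-Q^-\to0$ in $L^1$.

**Step 2: The held-out logit is asymptotically Gaussian.** Let $\mathcal G$ be generated by $x_1$ and records $2,\dots,N$, and let $\nu$ be the law of $t_1$ given $\mathcal G$. Its mean is $x_1\cdot\bar\theta^-$, which has law $\mathcal N(0,Q^-)$ given the other records.

Let $u,u'$ be independent draws of $\theta-\bar\theta^-$ under $\pi^-$. By (F1), $\operatorname{Var}\|u\|^2\le4d$ and $\mathbb E(u\cdot u')^2\le d$. The centered characteristic function $\phi(r)=\mathbb E_ue^{\mathrm ir\,x_1\cdot u}$ satisfies
$$\mathbb E_{x_1}\phi(r)=\mathbb E_ue^{-r^2\|u\|^2/2d},\qquad\mathbb E_{x_1}|\phi(r)|^2=\mathbb E_{u,u'}e^{-r^2\|u-u'\|^2/2d}.$$
It follows that $\mathbb E|\phi(r)-e^{-r^2V^-/2}|^2\to0$ for each $r$.

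Take any subsequence along which $Q^-$ converges in law to some $Q_\infty$, which necessarily lies in $[0,1]$. Along it,
$$(Q^-,\nu)\Rightarrow\big(Q_\infty,\ \mathcal N(B_{Q_\infty},1-Q_\infty)\big), \tag{19}$$
where the Brownian motion $B$ is independent of $Q_\infty$.

**Step 3: Passing to the limit.** For functions $f,f'$ of $(t,y)$, let
$$\Psi_{f,f'}(\nu)=\mathbb E\big[\mathbb E[f\mid y]\,\mathbb E[f'\mid y]\big],\qquad t\sim\nu,\quad y\sim p(\cdot\mid t).$$
Since $\mathbb E[\psi\mid t]=0$,
$$\mathbb E[\bar\psi_1^2\mid\mathcal G]=\Psi_{\psi,\psi}(\nu),\qquad\mathbb E[C_1\mid\mathcal G]=\Psi_{t,\psi}(\nu).$$

Suppose first that $f$ and $f'$ are bounded and continuous in $t$. By Scheffé's lemma, $t\mapsto f(t,\cdot)p(\cdot\mid t)$ is a bounded continuous map into $L^1$. Hence $a_f=\int f(t,\cdot)\,p(\cdot\mid t)\,\nu(dt)$ converges in $L^1$ whenever $\nu$ converges weakly.

Now $\Psi_{f,f'}=\int a_fa_{f'}/a_1\,dy$, and the map $(a,a',b)\mapsto aa'/b$ is Lipschitz on each cone $|a|,|a'|\le Cb$. So $\Psi_{f,f'}$ is bounded and weakly continuous.

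The variables $t_1$ and $\psi_1$ have bounded fourth moments, as do their counterparts in the limit. Truncating them at level $U$ therefore changes $\Psi$ by $O(1/U)$ in mean absolute value, uniformly in $d$. By (19) and (8), for every bounded Lipschitz function $\chi$,
$$\mathbb E\bar\psi_1^2\to\mathbb EJ(Q_\infty),\qquad\mathbb E[\chi(Q^-)C_1]\to\mathbb E[\chi(Q_\infty)h(Q_\infty)].$$

Multiply (18) by $\chi(Q)$ and use exchangeability of the records. Step 1 then gives
$$\mathbb E\big[\chi(Q_\infty)\big(Q_\infty-\alpha h(Q_\infty)\big)\big]=0 .$$
Choose $\chi(q)=q-q(\alpha)$ on $[0,1]$. By Lemma 1, the integrand is positive unless $Q_\infty=q(\alpha)$. The subsequence was arbitrary, so
$$Q\xrightarrow{P}q(\alpha),\qquad\mathbb E\bar\psi_1^2\to J(q(\alpha)). \tag{20}$$
Since $Q$ is bounded in $L^2$, we get $\operatorname{mmse}(D)=1-\mathbb EQ\to1-q(\alpha)$.

**Step 4: The Gram matrix.** Let $\psi$ and $\bar\psi$ now denote the vectors $(\psi_i)$ and $(\bar\psi_i)$. Let $\tilde g$ be the projection of $g^K$ onto the ball of radius $2\sqrt{LN}$. It is a function of $D$. Since $\|g^K\|^2/N\to J_K\le L$, it equals $g^K$ with probability tending to one.

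By Lemma 4 and uniform integrability, $\mathbb E\|\psi-\tilde g\|^2/N\to J(1)-J_K$. By (20), $\mathbb E\|\psi-\bar\psi\|^2/N\to J(1)-J(q(\alpha))$. Orthogonality of conditional expectation gives
$$\tfrac1N\,\mathbb E\|\bar\psi-\tilde g\|^2\to J(q(\alpha))-J_K,$$
and this limit tends to zero as $K\to\infty$.

Since $\bar S_m=X_m^\top\bar\psi_m$ and $\|X\|=O_P(1)$, we may compute the Gram matrix with $X_m^\top g_m^K$ in place of $\bar S_m$ and then let $K\to\infty$. By (17) and (9),
$$\tfrac1d\,(X_m^\top g_m^K)\cdot(X_n^\top g_n^K)\xrightarrow{P}\alpha_mJ_K\mathbf 1\{m=n\}+(1-q_K)\,\alpha_m\alpha_nJ_K\,(J_K-2J_{K-1}).$$
As $K\to\infty$, the right side tends to $\Gamma_{mn}$, because $1-q(\alpha)=1/(1+s(\alpha))$. This proves (10) in probability. The bound $\mathbb E\|\bar S_m\|^4=O(d^2)$ gives convergence in $L^1$. ∎
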